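# Sampling Is P-Hard Even When Gibbs Sampling Mixes Optimally

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbs sampling updates one variable at a time, and much effort has gone into removing this bottleneck. The general methods for doing so assume that the sequential chain mixes quickly, and also that the interactions are weak in some norm. We show that the second assumption cannot be dropped unless $\mathsf P\subseteq\mathsf{RNC}$. We construct explicit, strictly positive distributions on $\{0,1\}^n$ whose Gibbs sampler mixes in $O(n\log n)$ steps under every conditioning and every external field, and for which estimating one marginal is $\mathsf P$-hard. The same holds for Ising models under quasi-polynomial reductions. Our main tool is a polynomial-size semidefinite program that evaluates a circuit and tolerates inverse-polynomial errors. It also shows that strongly log-concave sampling with polynomial condition number is $\mathsf P$-hard, even when the mode is known.

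## 1 Introduction

Gibbs sampling (Algorithm 1) is a standard way to estimate the marginals of a high-dimensional distribution. On well-behaved models with $n$ variables it converges in $O(n\log n)$ steps, so each variable is visited only $O(\log n)$ times on average.

> **Algorithm 1** (Gibbs sampling). Given $\pi$ on $\{0,1\}^n$ and a state $x$, repeat: pick a uniformly random index $i$, and redraw $x_i$ from $\pi(\,\cdot\mid x_{-i})$.

It is natural to hope that enough processors could do this work in polylogarithmic time. De Sa, Olukotun and Ré [1] studied the simplest attempt, in which threads run Algorithm 1 without locks. They found that it can be biased and can mix exponentially slowly. They also proved that it behaves well when the *total influence* $\alpha$ of the model is small. Liu and Yin [3] later removed the bias altogether, at a cost in parallel time proportional to $\alpha$.

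This leaves a basic question. Is the dependence on $\alpha$ a weakness of these algorithms, or can a model that mixes as fast as possible be inherently sequential? We ask this for a model given explicitly as input, and we allow any parallel algorithm, whether or not it simulates a Markov chain.

We show that such models can be as sequential as any polynomial-time computation. There are two challenges. First, the hard models must mix optimally, even after an adversary fixes some of the variables. We obtain this from convexity. Second, a convex model must evaluate a deep circuit in spite of its own thermal noise. The classical convex encodings of circuits fail here, because they double the error at every gate. Overcoming this is the main step of the paper.

Our contributions are as follows.

- We prove that marginal estimation is $\mathsf P$-hard for binary models that mix in $O(n\log n)$ steps under all conditionings and fields. This holds even when $\alpha\le n^\delta$, for any fixed $\delta>0$ (Theorem 3).
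- We prove the same for Ising models, under quasi-polynomial reductions. They have samplers of polylogarithmic depth if and only if all of $\mathsf P$ has polylogarithmic depth (Theorem 4).
- We give a noise-tolerant semidefinite encoding of circuits. It shows that semidefinite programming is $\mathsf P$-hard already at inverse-polynomial accuracy, with polynomially bounded data (Theorem 2).
- We deduce that strongly log-concave sampling is $\mathsf P$-hard, with a known mode and condition number at most (dimension)$^\delta$ (Theorem 5).

## 2 Related Work

The analysis of asynchronous Gibbs sampling in [1] was extended to global statistics in [2]. Building on [4], Liu and Yin [3, Lemma 3.4 and Theorem 3.5] simulate $T$ sweeps exactly in $O(\alpha T+\log n)$ parallel iterations, with high probability. Other parallel samplers cover Ising models with interaction matrix of norm below one [5, 6], ferromagnets in a field [6], high-temperature spin glasses [5, 7], and matchings [8]. For log-concave densities, polylogarithmic depth is known when the condition number is polylogarithmic [9]. Each of these results uses more than rapid mixing.

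Known lower bounds for parallel sampling are mostly oracle bounds [10, 11, 12]. They hide part of the distribution from the algorithm, so they say nothing once its description is available. For explicit inputs, Teng [13] gave a barrier to simulating particular chains on matchings. As noted in [8], that barrier concerns prescribed trajectories and does not rule out other samplers.

Linear programming is $\mathsf P$-complete, even approximately [14], but the classical reductions need the constraints to hold exactly or to exponential precision. The closest precursors of Theorem 2 come from proof systems: space-bounded public-coin proofs [15], refereed games [16], and no-signaling proofs [17]. These yield robust linear programs of quasi-polynomial size, a connection made explicit by Kalai, Raz and Regev [18]. Part (b) of Theorem 2 is a version of that known phenomenon. Part (a), which has polynomial size, is new to our knowledge. The log-space verifiers of [19] receive polynomially long messages, and we do not see how to extract a polynomial-size program from them.

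The construction combines classical tools: low-degree extensions [20], error reduction by expander walks [21], and sums of squares with sparse Fourier support [22]. Sum-of-squares reasoning about expander walks also appears in list decoding [23]. The principle that a convex mean-field energy leads to fast convergence is known as well [24]. We prove the uniform version for Gibbs sampling that we need.

## 3 Modeling Parallel Inference

We write $\mathsf{NC}$ for uniform circuits of polynomial size and polylogarithmic depth. We write $\mathsf{RNC}$ for the randomized version, with bounded two-sided error. Our reductions start from the $\mathsf P$-complete *circuit value problem*. An instance has wires $1,\dots,s$, each of which is a constant or the NAND of two earlier wires. Its output is the value of wire $s$. By padding, we may assume that $s$ is large.

We ask very little of a parallel sampler.

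**Definition 1 (Weak sampler).** A weak sampler takes a description of $\pi$ and outputs a random $x\in\{0,1\}^n$ with $|\mathbf P(x_i=1)-\pi(x_i=1)|\le 1/4$ for every $i$.

In the terms of [1], its $1$-sparse variation distance from $\pi$ is at most $1/4$. Any sampler with total variation error $1/4$ qualifies.

**Definition 2 (Total influence).** Let $p_i(x)=\pi(x_i=1\mid x_{-i})$, and let $x^{\oplus j}$ be $x$ with bit $j$ flipped. Then
$$\alpha=\max_i\sum_j\max_x|p_i(x)-p_i(x^{\oplus j})|.$$

In contrast, we ask a great deal of the sequential chain.

**Definition 3 (Uniform mixing).** Multiply $\pi(x)$ by any factor $e^{h\cdot x}$, and fix any values for any set of variables, leaving $k\ge1$ free. We call $\pi$ *$C$-uniformly mixing* if Gibbs sampling on the free variables always satisfies
$$t_{\rm mix}(\epsilon)\le Ck\log(2k/\epsilon)\qquad\text{for all }0<\epsilon<1 .$$
Here $t_{\rm mix}$ is the total variation mixing time from the worst initial state.

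This is the form of the bound under Dobrushin's condition $\alpha<1$. Letting $\epsilon\to0$ gives a spectral gap of at least $1/(2Ck)$. Applying the Poincaré inequality to linear functions then bounds the norm of each correlation matrix by $2C$. Thus uniform mixing implies spectral independence under all conditionings and fields.

## 4 The First Challenge: Mixing

### 4.1 Mixing Example

Consider $\pi(x)\propto\exp(-nB(z-\tfrac12)^2/2)$, where $z$ is the average of the $x_i$ and $1\ll B\ll n$. Its total influence is about $B/4$, so Dobrushin's condition fails badly. However, the influence is a restoring force: a disagreement between two copies of the chain tends to create disagreements of the opposite sign, which cancel its effect. We use this mechanism in higher dimensions.

### 4.2 Bounding the Mixing Time

**Definition 4 (Convex block model).** Split $n=dN$ binary variables into $d$ blocks of size $N$, and let $z(x)\in[0,1]^d$ list the block averages. Let $F$ be a convex $C^3$ function on $[0,1]^d$ whose second and third partial derivatives are bounded in absolute value by $B\ge1$. The associated model is
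$$\pi(x)\propto\exp\big(-N\,F(z(x))\big).$$

**Theorem 1.** *There is an absolute constant $\delta_0>0$ such that every convex block model with $2dB\le n^{\delta_0}$ is $240$-uniformly mixing. Its total influence is at most $dB/4$.*

For $0<\delta\le\delta_0$ we consider two explicit classes of models with $2dB\le n^\delta$.

- In the *spectral models* $\mathcal S_\delta$, we have $F(z)=\log\operatorname{tr}\exp(A_0+\sum_jz_jA_j)$. The $A_j$ are rational symmetric matrices of dimension and norm at most $n$.
- In the *Ising models* $\mathcal I_\delta$, $F$ is a convex quadratic with rational coefficients of magnitude at most $n$.

In both classes the energy can be computed to polynomially many bits in $\mathsf{NC}$. For $\mathcal S_\delta$, one sums polynomially many terms of the exponential series. So the hardness proved below does not come from the cost of a single update.

## 5 The Second Challenge: Noise

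A sample from a convex block model minimizes $F$ only to inverse-polynomial accuracy. We need an encoding of circuits that survives errors of this size.

### 5.1 Error Growth Example

Take a circuit with $T$ layers of two wires each. Both inputs are $1$, and each later wire is the AND of the two wires in the previous layer. The usual linear relaxation bounds an AND gate from below by $z\ge z'+z''-1$. If the inputs are perturbed to $1-2^{-(T-1)}$, the deficit may double at each layer, and the output may be $0$. This encoding therefore needs exponential accuracy.

### 5.2 Bounding the Error

For a symmetric matrix $A$, let $\nu(A)=\max\{0,-\lambda_{\min}(A)\}$ measure its failure to be positive semidefinite.

**Theorem 2.** *Given a circuit with $s$ wires, one can construct rational symmetric $r\times r$ matrices $\mathbf A_0,\dots,\mathbf A_d$ and an integer $R\ge\max\{s,d+1,r,\max_j\|\mathbf A_j\|\}$ with the following properties. Write $\mathbf A(y)=\sum_{j=0}^dy_j\mathbf A_j$ and $\theta=(-1)^{\rm output}$.*

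1. *Some $y^*\in\{\pm1\}^{d+1}$ with $y^*_0=1$ and $y^*_1=\theta$ satisfies $\mathbf A(y^*)\succeq0$.*
2. *Every $y\in\mathbb R^{d+1}$ satisfies $\theta y_1\ge0.9\,y_0-R\,\nu(\mathbf A(y))$.*

*There are two versions of the construction.*

*(a) It runs in $\mathsf{NC}$, $R=s^{O(1)}$, and $y_0$ is a diagonal entry of $\mathbf A(y)$.*

*(b) It has polylogarithmic depth, its size and $R$ are $s^{O(\log s)}$, all the matrices are diagonal, and $\mathbf A(y^*)$ has entries in $\{0,1\}$.*

In particular, fix $y_0=1$ and $y_1=-1$ in version (a). If the output is $1$, some point of the cube $[-1,1]^{d+1}$ has $\nu=0$. Otherwise every point has $\nu\ge1/R$. Hence semidefinite feasibility is $\mathsf P$-hard with an inverse-polynomial gap.

Combining Theorems 1 and 2 gives our main result.

**Theorem 3.** *Fix $0<\delta\le\delta_0$. There is an $\mathsf{NC}$ reduction from circuits to models in $\mathcal S_\delta$ such that the variable $x_1$ equals the circuit's output with probability at least $0.85$. Consequently, $\mathcal S_\delta$ has a weak sampler in $\mathsf{RNC}$ if and only if $\mathsf P\subseteq\mathsf{RNC}$.*

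These models are $240$-uniformly mixing and have $\alpha\le n^\delta$. By [3], those with polylogarithmic $\alpha$ do have $\mathsf{RNC}$ samplers. So the total influence governs the worst-case parallel complexity even when the mixing time is optimal.

The theorem also limits every attempt to repair asynchronous Gibbs sampling. Suppose that $n/\mathrm{polylog}(n)$ threads work in lock step, use any $\mathsf{RNC}$ update rule, and make $n\,\mathrm{polylog}(n)$ writes in total. This is an $\mathsf{RNC}$ algorithm. Unless $\mathsf P\subseteq\mathsf{RNC}$, it has marginal bias above $1/4$ on some of these models.

### 5.3 A Pairwise Example: Ising Models

A spectral model has one factor that touches every variable. At the price of a larger reduction, pairwise factors suffice.

**Theorem 4.** *Fix $0<\delta\le\delta_0$. There is a reduction of polylogarithmic depth and size $s^{O(\log s)}$ from circuits to models in $\mathcal I_\delta$ such that $x_1$ equals the output with probability at least $0.85$. Consequently, $\mathcal I_\delta$ has a weak sampler of polylogarithmic depth and quasi-polynomial size if and only if every problem in $\mathsf P$ has bounded-error circuits of polylogarithmic depth and quasi-polynomial size.*

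The interaction matrices here are negative semidefinite. So the two-sided spectral bound assumed by the parallel Ising sampler of [6] cannot be replaced by a bound on the top eigenvalue together with uniform mixing, unless this collapse of $\mathsf P$ occurs.

### 5.4 Proof Outline

Let $e\in\{0,1\}^s$ mark the wires on which an assignment is wrong. For a true distribution over assignments, errors cannot double as in Section 5.1. The probability that the first $t$ wires are all correct drops only by the probability that gate $t$ is violated. A small relaxation cannot repeat this argument, because the event involves too many wires.

We replace that event by a function $Z(e)$ that equals $1$ at $e=0$ and is $O(1/s)$ elsewhere. It is the probability that a short hash of $e$ vanishes. The hash reads an error-correcting encoding of $e$ along an expander walk, so $Z$ involves only polynomially many parities.

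The relaxation must also be able to certify that $Z$ is small. The key point is that the spectral analysis of the walk is a sum-of-squares identity in polynomially many parities. Each step of the analysis combines two walks with one line of the code, and these costs add over the steps without multiplying. The certificate depends on the correct wire values, which we do not know. Its Fourier support does not, and the support is all we need to write down the program. Parseval's identity then gives the tolerance to noise.

## 6 Conclusion

Optimal mixing, even under all conditionings and fields, does not yield a polylogarithmic-time parallel sampler unless $\mathsf P\subseteq\mathsf{RNC}$. The bound on total influence used in [1, 3] therefore cannot simply be removed. A complexity assumption is unavoidable here, since Theorem 3 is an equivalence.

We have not proved that the Ising case is $\mathsf P$-hard under polynomial-size reductions. That would follow from a polynomial-size version of Theorem 2(b). We have also made no attempt to optimize the exponents in the reductions.

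## A Additional Hardness Results

Theorem 2 also applies to continuous distributions. The result below does not come from the difficulty of finding the mode, which is given.

**Theorem 5.** *Fix $\delta>0$. There is an $\mathsf{NC}$ reduction from circuits to densities proportional to $e^{-V}$ on $\mathbb R^n$ such that:*

- *$V$ is $1$-strongly convex, is minimized at $0$, and has an $n^\delta$-Lipschitz gradient;*
- *$V$ and $\nabla V$ can be evaluated to polynomially many bits in $\mathsf{NC}$ at points of polynomial norm;*
- *the sign of a designated coordinate gives the circuit's output with probability at least $0.97$.*

*Hence these densities cannot be sampled in $\mathsf{RNC}$ to total variation error $1/4$ unless $\mathsf P\subseteq\mathsf{RNC}$.*

## B Proofs

We first state the known facts and the lemmas that we use. We then prove the theorems, and finally the lemmas.

### B.1 Statements of Lemmas

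**Proposition 1 (Standard facts).**

(i) For a finite Markov chain, let $\bar d(t)=\max_{x,x'}\|P^t(x,\cdot)-P^t(x',\cdot)\|_{\rm TV}$. Then $\bar d$ is submultiplicative and bounds the distance to stationarity [25, Chapter 4].

(ii) If the log-odds of two Bernoulli laws differ by $a$, their KL divergence is at most $a^2/8$. For any two laws, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

(iii) On symmetric matrices, $A\mapsto\log\operatorname{tr}e^A$ is convex and is monotone in the semidefinite order. Its $j$-th derivative in directions $B_1,\dots,B_j$ has magnitude at most $6\prod_i\|B_i\|$ for $j\le3$. (Duhamel's formula and Hölder's inequality bound the corresponding derivative of $\operatorname{tr}e^A$ by $\operatorname{tr}e^A\prod_i\|B_i\|$.)

(iv) For every perfect square there is an $\mathsf{NC}$-constructible regular multigraph of constant degree on that many vertices, whose walk matrix $M$ has norm at most $1/4$ on mean-zero vectors. One can take a fixed power of the Margulis–Gabber–Galil graph [26, Section 8].

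The first lemma treats quadratic energies.

**Lemma 1.** *Let $\pi(x)\propto\exp(h\cdot x-\frac12x^{\mathsf T}Kx)$ on $\{0,1\}^k$, where $K\succeq0$ and all $K_{ii}\le k^{-4/5}$. Put $T=\lceil6k\log(2k)\rceil$. Then Gibbs sampling satisfies $\bar d(2T)\le k^{-1/10}/4$.*

The remaining lemmas concern real functions on $\mathbb F_2^s$. For a linear form $\ell$, let $\chi_\ell(e)=(-1)^{\ell(e)}$. For a set $\mathcal G$ of forms, let $\mathrm{SOS}(\mathcal G)$ be the cone of sums of squares of real linear combinations of $\{\chi_\ell:\ell\in\mathcal G\}$. All our sets of forms contain $0$. We use three rules.

- **(R1)** A product of members of $\mathrm{SOS}(\mathcal G)$ and $\mathrm{SOS}(\mathcal G')$ lies in $\mathrm{SOS}(\mathcal G+\mathcal G')$.
- **(R2)** If $U$ is a subspace of forms, every nonnegative function determined by the forms in $U$ lies in $\mathrm{SOS}(U)$. Indeed, its square root is also determined by them.
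- **(R3)** $\mathrm{SOS}(\mathcal G)$ is invariant under translations of $\mathbb F_2^s$. Setting the coordinates after $t$ to zero maps it into $\mathrm{SOS}(\mathcal G_{\le t})$, where $\mathcal G_{\le t}$ consists of the truncated forms.

Let $\mathcal B$ consist of $0$ and the $s$ coordinate forms. In real-valued expressions, $e_a$ denotes the number $0$ or $1$. Thus $e_a$ and $1-e_a$ lie in $\mathrm{SOS}(\mathcal B)$.

The next lemma gives a code whose distance has a local proof.

**Lemma 2.** *One can construct in $\mathsf{NC}$ a list of forms $(\ell_v)_{v\in\mathcal V}$, where $|\mathcal V|=s^{O(1)}$ is a perfect square, and $s^{O(1)}$ subspaces of dimension $O(\log s)$, called line spaces, with the following property. Put $\Pi_v=\mathbf 1[\ell_v(e)=0]$ and $\mu=\operatorname{avg}_v\Pi_v$. For each $a$,*
$$e_a(\tfrac34-\mu)=e_a\,\Lambda_a,$$
*where $\Lambda_a$ is a sum of nonnegative functions, each determined by one line space.*

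The central lemma turns this constant bound into an inverse-polynomial one, while keeping the certificate small. Set $\gamma=1/(100s)$.

**Lemma 3 (Certified zero test).** *There are an $\mathsf{NC}$-constructible set $\mathcal G$ of $s^{O(1)}$ forms and a function $Z$ with $Z(0)=1$ such that $Z$, $1-Z$, and all the functions $e_a(\gamma-Z)$ lie in $\mathrm{SOS}(\mathcal G)$.*

Finally, fix a circuit with correct wire values $w^*$. For $w\in\mathbb F_2^s$, let $e=w+w^*$. Let $v_t(w)\in\{0,1\}$ indicate that $w_t$ differs from the value that its gate computes from $w$.

**Lemma 4.** *There is an $\mathsf{NC}$-constructible set $\mathcal C\supseteq\mathcal B+\mathcal B+\mathcal B$ of $s^{O(1)}$ forms, depending only on $s$, such that as a function of $w$,*
$$G:=\tfrac1{20}+\sum_{t=1}^sv_t-e_s\ \in\ \mathrm{SOS}(\mathcal C).$$

### B.2 Proof of the Mixing Time Result

**Proof of Theorem 1.** Put $\kappa=B/N=dB/n$. Flipping one variable changes the log-odds of another by at most $\kappa$. Hence $\alpha\le\kappa n/4=dB/4$.

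Fix a field $h$ and a conditioning with $k$ free variables. Let $\Phi(x)=NF(z(x))$, viewed as a convex function of the free coordinates $x\in[0,1]^k$. Define $[u]=\sum_b|\sum_{i\in b}u_i|$, where $b$ ranges over blocks. Then
$$|\partial_i\partial_j\Phi|\le\kappa,\qquad|\partial_i\Phi(x)-\partial_i\Phi(x')|\le\kappa[x-x'].$$
The log-odds of the update probability $p_i(x)$ equal $h_i$ minus the average of $\partial_i\Phi$ along the edge of the cube through $x$ in direction $i$.

Below, $\lesssim$ hides a factor $(2dB\log n)^{O(1)}$ with an absolute exponent. Taking $\delta_0$ small forces $n$ to be large and makes each such factor at most $n^{1/100}$. Let $T=\lceil6k\log(2k)\rceil$ and $\lambda=1-1/k$.

*Step 1: the chain approaches the mean-field solution.* Let
$$S(x)=\sum_i\big(x_i\log x_i+(1-x_i)\log(1-x_i)-h_ix_i\big),$$
and let $x^*$ minimize $\Phi+S$ on $[0,1]^k$. Run the chain $X_t$ from any state. Define $\bar x_0=x^*$ and $\bar x_{t+1}=\lambda\bar x_t+p(X_t)/k$.

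We have $\mathbf E[X_{t+1}\mid X_t]=\lambda X_t+p(X_t)/k$. So $\xi_t=X_t-\bar x_t$ satisfies $\xi_{t+1}=\lambda\xi_t+\zeta_{t+1}$, where $\zeta$ is a martingale difference whose block sums have magnitude at most $2$. Since $\sum_j\lambda^{2j}\le k$, Azuma's inequality and a union bound show that, with probability at least $1-1/n$,
$$[\xi_t]\le k\lambda^t+d\sqrt k\log n\qquad\text{for all }t\le3T.\tag{1}$$

Let $\Gamma_t=(\Phi+S)(\bar x_t)-(\Phi+S)(x^*)$, and write $g=\nabla\Phi(\bar x_t)$ and $p=p(X_t)$. We argue as in the analysis of the Frank–Wolfe method. Taylor's theorem for $\Phi$ and convexity of $S$ give
$$\Gamma_{t+1}\le\Gamma_t+\tfrac1k\big(g\cdot(p-\bar x_t)+S(p)-S(\bar x_t)\big)+\kappa/2 .$$
Up to an additive constant, $g\cdot x+S(x)$ equals $\sum_i\mathrm{KL}(x_i\,\|\,p_i^\circ)$, where $p^\circ_i$ has log-odds $h_i-g_i$. The log-odds of $p_i$ and $p_i^\circ$ differ by at most $\kappa([\xi_t]+1)$. Therefore
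$$g\cdot p+S(p)\le g\cdot x^*+S(x^*)+k\kappa^2([\xi_t]+1)^2/8 .$$
Convexity also gives $g\cdot(x^*-\bar x_t)\le\Phi(x^*)-\Phi(\bar x_t)$. Combining these bounds,
$$\Gamma_{t+1}\le\lambda\Gamma_t+\kappa^2([\xi_t]+1)^2/8+\kappa/2 .$$
Now use $\Gamma_0=0$ and $\kappa k\le dB$. On the event (1), for $T\le t\le3T$,
$$\Gamma_t\le\tfrac14\kappa^2k^3\lambda^{t-1}+\kappa^2k^2d^2\log^2n+\kappa k/2\lesssim1 .$$
As $S$ is $4$-strongly convex, $[\bar x_t-x^*]^2\le k\|\bar x_t-x^*\|_2^2\le k\Gamma_t/2$. So on the event (1), for $T\le t\le3T$, the chain lies in a region $\mathcal R=\{x:[x-x^*]\le\rho\}$ with $\rho\lesssim\sqrt n$. This region does not depend on the initial state.

*Step 2: comparison with a quadratic model.* Let $\Phi^\circ$ be the second-order Taylor polynomial of $\Phi$ at $x^*$. Its Hessian is positive semidefinite, with diagonal entries at most $\kappa\le k^{-4/5}$. So Lemma 1 applies to the model proportional to $e^{h\cdot x-\Phi^\circ(x)}$. On $\mathcal R$, the log-odds in the two models differ by at most $B(\rho+1)^2/(2N^2)\lesssim1/n$.

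Define two processes that agree with $X$ up to time $T$. After that time, $X''$ always uses the quadratic model, while $X'$ uses the original model in $\mathcal R$ and the quadratic model elsewhere. We can couple $X'$ to agree with $X$ on the event (1). By the chain rule and Proposition 1(ii), the KL divergence between the paths of $X'$ and $X''$ up to time $3T$ is $\lesssim T/n^2\lesssim1/n$. Hence the laws of $X_{3T}$ and $X''_{3T}$ are at total variation distance $\lesssim n^{-1/2}$.

Applying Lemma 1 to the last $2T$ steps of $X''$ gives, for the original chain,
$$\bar d(3T)\le k^{-1/10}/4+n^{-1/3}\le(2k)^{-1/10}.$$
Finally, $T\le8k\log(2k)$, so submultiplicativity yields
$$t_{\rm mix}(\epsilon)\le3T\left\lceil\frac{10\log(1/\epsilon)}{\log(2k)}\right\rceil\le240\,k\log(2k/\epsilon).\qquad\blacksquare$$

### B.3 Proofs of Hardness Results

**Proof of Theorem 2(a).** Take $\mathcal C$ from Lemma 4. Introduce one variable $y_\ell$ for each distinct form $\ell\in\mathcal C+\mathcal C$. Let $y_0$ belong to the zero form and $y_1$ to the form $w\mapsto w_s$. Let $L_y$ be the linear functional that sends $\chi_\ell$ to $y_\ell$.

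Define $\mathbf A(y)$ to be block diagonal, with the blocks
$$(y_{\ell+\ell'})_{\ell,\ell'\in\mathcal C}\qquad\text{and}\qquad-L_y\Big(\sum_tv_t\Big).$$
The second block is a scalar. It is well defined because each $v_t$ depends on at most three wires. The construction is in $\mathsf{NC}$, and all dimensions and norms are polynomial in $s$.

For property 1, take $y^*_\ell=\chi_\ell(w^*)$. The first block is then an outer product of a vector with itself, and the second is zero.

For property 2, let $\nu=\nu(\mathbf A(y))$. If $g=\sum_{\ell\in\mathcal C}c_\ell\chi_\ell$, then Parseval's identity gives
$$L_y(g^2)\ge-\nu\sum_\ell c_\ell^2=-\nu\,\mathbf E[g^2],$$
where the expectation is over uniform $w$. Summing over the squares in Lemma 4, we get $L_y(G)\ge-\nu\,\mathbf E[G]\ge-(s+1)\nu$. Moreover, $L_y(\sum_tv_t)\le\nu$ and $L_y(e_s)=(y_0-\theta y_1)/2$. Hence
$$\frac{y_0}{20}+\nu-\frac{y_0-\theta y_1}2\ge-(s+1)\nu .$$
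This says that $\theta y_1\ge0.9y_0-2(s+2)\nu$. $\blacksquare$

**Proof of Theorem 2(b).** In the proof of Lemma 4, use $Z=\mu^J$, where $J=O(\log s)$ satisfies $(3/4)^J\le\gamma$. Then $Z(0)=1$. Both $Z$ and $1-Z$ are averages of nonnegative functions of $J$ forms $\ell_v$. Lemma 2 gives
$$e_a\big((3/4)^J-Z\big)=e_a\Lambda_a\sum_{j<J}(3/4)^j\mu^{J-1-j}.$$
Identities (4) and (5) below therefore write $G$ as a sum of nonnegative functions, each determined by a subspace $U$ of the following kind. It is spanned by at most three coordinate forms, together with the truncations at some $t$ of at most $J$ forms $\ell_v$ and at most one line space.

There are $s^{O(\log s)}$ such subspaces, each of dimension $O(\log s)$, and they can be listed in polylogarithmic depth. Introduce a variable $y_\ell$ for each form in their union.

An *atom* of $U$ is a nonempty set obtained by fixing the values of all forms in $U$. Let $\mathbf A(y)$ be diagonal, with one entry $L_y(\mathbf 1_E)$ for each atom $E$ of each listed subspace, and one entry $-L_y(\sum_tv_t)$. At $y^*_\ell=\chi_\ell(w^*)$, all these entries are $0$ or $1$.

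We have $G=\sum_Ec_E\mathbf 1_E$ with $c_E\ge0$. Each atom has uniform measure at least $s^{-O(1)}$, and $\mathbf E[G]\le s+1$. Hence $\sum_Ec_E\le s^{O(1)}$, and so $L_y(G)\ge-s^{O(1)}\nu$. We conclude as in part (a). $\blacksquare$

**Proof of Theorem 3.** Apply Theorem 2(a). For $z\in[0,1]^d$, put $y(z)=(1,1-2z_1,\dots,1-2z_d)$ and
$$F(z)=\log\operatorname{tr}\exp\big(-20R^2\,\mathbf A(y(z))\big).$$
By Proposition 1(iii), $F$ is convex with $B=R^{O(1)}$. Taking $N$ to be a sufficiently large fixed power of $R$ gives a model in $\mathcal S_\delta$.

Call $x$ *bad* if $\nu(\mathbf A(y(z(x))))>1/(10R)$. A bad state has $F\ge2R\ge d+\log r$, so its weight is at most $e^{-n}r^{-N}$. The state with constant blocks that represents $y^*$ has weight at least $r^{-N}$. Therefore $\pi(\text{bad})\le(2/e)^n$.

Every other state has $\theta y_1\ge0.8$, by property 2. This means that at least $90\%$ of the first block equals the circuit's output. The variables in that block are exchangeable. So $x_1$ equals the output with probability at least $0.9(1-(2/e)^n)\ge0.85$.

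A weak sampler thus returns the output with probability at least $0.6$, and a majority vote amplifies this. Conversely, suppose that $\mathsf P\subseteq\mathsf{RNC}$. By Theorem 1, Algorithm 1 run for $O(n\log n)$ steps at polynomial precision is a weak sampler. Each of its output bits is a polynomial-time function of the model and the random bits. Draw those bits first, and then compute all the output bits in $\mathsf{RNC}$, with amplified success probability. $\blacksquare$

**Proof of Theorem 4.** Apply Theorem 2(b). Use $d$ blocks with averages $z$, and $r$ further blocks with averages $z'$. Set
$$F(z,z')=200R^3\sum_{j=1}^r\big(\mathbf A(y(z))_{jj}-z'_j\big)^2 .$$
This is a convex quadratic with $B=R^{O(1)}$. Taking $N$ to be a large fixed power of $R$ gives a model in $\mathcal I_\delta$.

Since $\mathbf A(y^*)$ has entries in $\{0,1\}$, some state has $F=0$. Since $z'\ge0$, any state with $\nu>1/(10R)$ has $F\ge2R\ge d+r$. These states again have total probability at most $(2/e)^n$. The rest of the proof is that of Theorem 3, using $\log n=O(\log^2s)$. $\blacksquare$

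**Proof of Theorem 5.** Apply Theorem 2(a). Let $\phi(t)$ equal $0$ for $t\le0$, $t^2/2$ for $0\le t\le1$, and $t-\frac12$ for $t\ge1$. On $\mathbb R^{d+1}$, define
$$V(y)=\phi\big(\log\operatorname{tr}e^{-R^5\mathbf A(y)}-\log r\big)+\tfrac12\|y\|^2 .$$
This function is $1$-strongly convex and is minimized at $0$. Its gradient is $R^{O(1)}$-Lipschitz. Appending polynomially many independent standard Gaussian coordinates makes this constant at most $n^\delta$. Evaluation in $\mathsf{NC}$ is as in Section 4.2. It remains to analyze a sample $y$.

First, $V\le1$ on the cube $\|y\|_\infty\le R^{-7}$, so $\int e^{-V}\ge e^{-O(R\log R)}$. Also $V(y)\ge R^5\nu(\mathbf A(y))-\log r-1+\|y\|^2/2$ everywhere. Hence
$$\mathbf P\big(\nu(\mathbf A(y))>R^{-3}\big)\le e^{-R^2+O(R\log R)}\le0.01 .$$

Second, integration by parts gives $\mathbf E\|y\|^2\le\mathbf E[y\cdot\nabla V]=d+1\le R$. So $\|y\|\le10\sqrt R$ with probability at least $0.99$.

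Third, consider the set $E=\{|y_0|\le R^{-3/2},\ \|y\|\le10\sqrt R\}$. Its translates by $3jR^{-3/2}y^*$, for $0\le j<200$, are disjoint. These translations do not increase the first term of $V$, because $\mathbf A(y^*)\succeq0$. On $E$, they increase the second term by $O(R^{-1/2})$. So each translate has probability at least $\mathbf P(E)/2$, and $\mathbf P(E)\le0.01$.

Finally, $y_0\ge-\nu(\mathbf A(y))$, since $y_0$ is a diagonal entry. With probability at least $0.97$, we therefore have both $\nu\le R^{-3}$ and $y_0>R^{-3/2}$. Property 2 then gives $\theta y_1\ge0.9R^{-3/2}-R^{-2}>0$. $\blacksquare$

### B.4 Proofs of Lemmas

**Proof of Lemma 1.** In this proof, let $\kappa=k^{-4/5}$. Since $K\succeq0$, all its entries have magnitude at most $\kappa$.

Couple two chains by using the same index and the same uniform threshold at each step. Let $u\in\{-1,0,1\}^k$ be their difference. Put
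$$g_i=\sum_{j\ne i}K_{ij}u_j,\qquad\Psi=\sum_iu_ig_i,\qquad W=\|u\|_1+\frac{\Psi}{4\kappa}.$$
Because $K\succeq0$, we have $\Psi\ge-\kappa\|u\|_1$, and hence $W\ge\frac34\|u\|_1$.

Suppose that $i$ is updated. For some $c_i\in[0,\frac14]$, the new difference $u_i'$ has mean $-c_ig_i$ and mean absolute value $c_i|g_i|$. The change in $\Psi$ is $2g_i(u_i'-u_i)$. Therefore
$$k\,\mathbf E[\Delta W]=\|u\|_1-2W+\sum_ic_i\Big(|g_i|-\frac{g_i^2}{2\kappa}\Big)\le-\frac23W+\frac{k\kappa}8 .$$
Initially $W\le k+k^2/4$. So at time $T$,
$$\mathbf E\|u\|_1\le2k^2e^{-2T/(3k)}+k\kappa/4\le k\kappa/2 .\tag{2}$$

Next, consider two initial states that differ only at $j$. Compare the laws of their *records*, which list the chosen indices and the values written. Given equal records so far, the log-odds of the next value differ by at most $\kappa$. Once $j$ has been chosen, they are equal. The expected time until $j$ is chosen is $k$. So the records have KL divergence at most $k\kappa^2/8$, and total variation distance at most $\kappa\sqrt k/4$.

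Equal records that contain $j$ lead to equal states. After $T$ steps, the laws of the two states are therefore within $\kappa\sqrt k/4+e^{-T/k}\le\kappa\sqrt k/2$. For arbitrary initial states, the triangle inequality multiplies this bound by their Hamming distance. Together with (2), this gives
$$\bar d(2T)\le\frac{k\kappa}2\cdot\frac{\kappa\sqrt k}2=\frac{k^{-1/10}}4.\qquad\blacksquare$$

**Proof of Lemma 2.** Let $D=\lceil\sqrt{\log_2s}\,\rceil$ and $m=\lceil\log_Ds\rceil\le D^2$. Choose a field $\mathbb F$ whose order is a power of $4$ with $2D^3\le|\mathbb F|\le8D^3$, and choose $H\subseteq\mathbb F$ of size $D$. Then $|\mathbb F|^m\le D^{6m}\le(sD)^6$.

Identify the wires with distinct points of $H^m$. Let $f_e:\mathbb F^m\to\mathbb F$ be the polynomial of individual degree less than $D$ that equals $e_a$ at each wire $a$ and vanishes on the rest of $H^m$. The map $e\mapsto f_e$ is $\mathbb F_2$-linear.

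The restriction of $f_e$ to an axis-parallel line is determined by $D\log_2|\mathbb F|=O(\log s)$ linear forms in $e$. These forms span the line space of that line. For a point $u$ on such a line $\mathsf L$, we have
$$\mathbf 1[f_e(u)=0]+\frac D{|\mathbb F|}-\operatorname*{avg}_{u'\in\mathsf L}\mathbf 1[f_e(u')=0]\ \ge\ 0,\tag{3}$$
because a nonzero restriction has fewer than $D$ roots.

Fix a wire $a$. Let $\mu_j$ be the probability that $f_e$ vanishes at the point obtained from $a$ by replacing its first $j$ coordinates with uniform field elements. Then $\mu_0=1-e_a$. Each quantity $\mu_{j-1}+D/|\mathbb F|-\mu_j$ is an average of functions of the form (3). Sum these over $j$ and use $mD/|\mathbb F|\le\frac12$. It follows that
$$\Lambda_a:=\tfrac12\big(1-e_a+\tfrac12-\mu_m\big)$$
is a sum of nonnegative functions, each determined by one line space.

Let $\mathcal V$ consist of all pairs $v=(u,\varphi)$, where $u\in\mathbb F^m$ and $\varphi:\mathbb F\to\mathbb F_2$ is linear. Put $\ell_v(e)=\varphi(f_e(u))$. Then $|\mathcal V|=|\mathbb F|^{m+1}$ is a square, and $\mu=(1+\mu_m)/2$. Since $e_a(1-e_a)=0$, we get $e_a(\frac34-\mu)=e_a\Lambda_a$.

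Each coefficient of each form comes from one evaluation of a Lagrange basis polynomial, which takes polylogarithmic time. So the construction is in $\mathsf{NC}$. $\blacksquare$

**Proof of Lemma 3.** Place the expander of Proposition 1(iv) on $\mathcal V$. Choose $J=O(\log s)$ with $(27/32)^J\le\gamma^2$. Each walk $v_1,\dots,v_J$ gives a subspace spanned by $\ell_{v_1},\dots,\ell_{v_J}$. Let $\mathcal W$ be the union of these subspaces, so that $|\mathcal W|\le|\mathcal V|\,2^{O(J)}=s^{O(1)}$. Let $\mathcal L$ be the union of the line spaces, and set
$$\mathcal G=\mathcal W+\mathcal W+\mathcal L+\mathcal B .$$
This set has polynomial size and can be listed in $\mathsf{NC}$.

Define vectors indexed by $\mathcal V$, whose entries are functions of $e$, by
$$\psi_0=\mathbf 1,\qquad\psi_j(v)=\Pi_v\cdot(M\psi_{j-1})(v).$$
The entry $\psi_j(v)$ is the average of $\Pi_{v_1}\cdots\Pi_{v_j}$ over walks with $v_1=v$. For $j\le J$, its Fourier support therefore lies in $\mathcal W$. Put $Z=\operatorname{avg}_v\psi_J(v)$. Then $Z(0)=1$, and (R2) shows that $Z$ and $1-Z$ lie in $\mathrm{SOS}(\mathcal W)$.

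Write $\|\psi\|^2=\operatorname{avg}_v\psi(v)^2$, which is again a function of $e$. Fix $1\le j\le J$. Let $c=\operatorname{avg}_v\psi_{j-1}(v)$, $\psi^\perp=\psi_{j-1}-c\mathbf 1$, and $\rho=M\psi^\perp$. Then
$$\|\psi_{j-1}\|^2=c^2+\|\psi^\perp\|^2,\qquad\|\psi_j\|^2=\operatorname*{avg}_v\Pi_v(c+\rho_v)^2 .$$
Using $(c+\rho_v)^2+\frac18(c-8\rho_v)^2=\frac98c^2+9\rho_v^2$, we obtain the identity
$$\begin{aligned}\tfrac{27}{32}\|\psi_{j-1}\|^2-\|\psi_j\|^2={}&\tfrac18\operatorname*{avg}_v\Pi_v(c-8\rho_v)^2+9\operatorname*{avg}_v(1-\Pi_v)\rho_v^2\\&+\tfrac98\big(\tfrac34-\mu\big)c^2+\Big(\tfrac{27}{32}\|\psi^\perp\|^2-9\|M\psi^\perp\|^2\Big).\end{aligned}$$

We check that each of the four terms, multiplied by $e_a$, lies in $\mathrm{SOS}(\mathcal G)$.

- The first two terms lie in $\mathrm{SOS}(\mathcal W+\mathcal W)$, by (R1) and (R2).
- The third term times $e_a$ equals $\frac98e_a\Lambda_ac^2$ by Lemma 2. This lies in $\mathrm{SOS}(\mathcal B+\mathcal L+\mathcal W)$.
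- The fourth term is a quadratic form with constant coefficients in the entries of $\psi_{j-1}$. It is positive semidefinite because $9/16\le27/32$. So it lies in $\mathrm{SOS}(\mathcal W)$.

Sum these identities with weights $(27/32)^{J-j}$. The sum telescopes, and $\|\psi_0\|^2=1$. After adding a nonnegative multiple of $e_a$, we find that $e_a(\gamma^2-\|\psi_J\|^2)\in\mathrm{SOS}(\mathcal G)$. Finally,
$$2\gamma(\gamma-Z)=\|\psi_J-\gamma\mathbf 1\|^2+\big(\gamma^2-\|\psi_J\|^2\big).$$
Multiplying by $e_a/(2\gamma)$ completes the proof. $\blacksquare$

**Proof of Lemma 4.** Let $\mathcal C=\big(\bigcup_{t=0}^s\mathcal G_{\le t}\big)+\mathcal B+\mathcal B+\mathcal B$, and let $Z_t=Z(e_1,\dots,e_t,0,\dots,0)$. Then $Z_0=1$ and $Z_{t-1}-Z_t=e_t(Z_{t-1}-Z_t)$.

Let $I_t\subseteq\{1,\dots,t-1\}$ be the set of at most two inputs of gate $t$. A wire can be wrong only if its gate is violated or one of its inputs is wrong. So $v_t+\sum_{a\in I_t}e_a-e_t$ is a nonnegative function of at most three wires. Direct expansion gives
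$$\begin{aligned}v_t+\gamma\sum_{a\in I_t}e_a-(Z_{t-1}-Z_t)={}&\Big(v_t+\sum_{a\in I_t}e_a-e_t\Big)Z_{t-1}+v_t(1-Z_{t-1})\\&+\sum_{a\in I_t}e_a(\gamma-Z_{t-1})+e_tZ_t\end{aligned}\tag{4}$$
and
$$1-Z_s+\gamma e_s-e_s=(1-e_s)(1-Z_s)+e_s(\gamma-Z_s).\tag{5}$$
By Lemma 3 and (R1)–(R3), both right-hand sides lie in $\mathrm{SOS}(\mathcal C)$. Here translation invariance lets us pass from the variable $e$ to $w=e+w^*$.

Sum (4) over $t$ and add (5). The terms $Z_t$ cancel, leaving
$$\sum_tv_t+\gamma\Big(e_s+\sum_t\sum_{a\in I_t}e_a\Big)-e_s\ \in\ \mathrm{SOS}(\mathcal C).$$
The bracket has at most $2s+1$ terms, and $(2s+1)\gamma\le\frac1{20}$. Add $\gamma(1-e_a)$ for each term $e_a$ in the bracket, and then add a nonnegative constant. The result is $G$. $\blacksquare$
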